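# How Many Magic Moments Does Sequence Labeling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Z-score and SODA algorithms of Ricci, De Bie and Cristianini train a structured predictor from the features of the correct output and the first two moments of the features over all outputs. We determine how much this approach can gain from using $k$ moments. We exhibit a fully connected sequence labeling model, with 16 labels and two bounded local features, for which the best worst-case regret per position is $\Theta(1/\log\log k)$. The worst case is over noise-free training pairs of arbitrary length, and the learner outputs a parameter vector but may use unlimited computation. The upper bound holds for every fixed fully connected model. The lower bound comes from two chains whose scores have exactly the same first $k$ moments, and whose Viterbi scores differ by $\Omega(1/\log\log k)$ per position. In a model whose observations can forbid transitions, the worst-case regret stays above a constant for every $k$.

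**Keywords:** structured output prediction, sequence labeling, Z-score, method of moments, lower bound

## 1. Introduction

Most algorithms for structured output prediction consult their training inputs many times. Conditional random fields (Lafferty et al., 2001), the hidden Markov perceptron (Collins, 2002) and maximum margin methods (Taskar et al., 2003) all return to the data as the parameters change. It would be convenient to read each input once, store a few statistics, and train on those alone.

### 1.1 Learning from the Moments of the Score

Ricci et al. (2008) proposed such statistics. Under the uniform distribution on outputs, a linear score has a mean and a variance that dynamic programming can compute for all parameter vectors at once. Their Z-score and SODA algorithms use these two moments to separate the correct output from the bulk, and each requires only one linear system to be solved.

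In their experiments these algorithms did well on noisy data, but lost to maximum margin methods and the perceptron on separable data. A natural remedy is to use more moments. Dynamic programming computes those too, and enough of them determine the score distribution of a given input. The question is how many are needed.

### 1.2 The Contributions of this Paper

We answer this question for fully connected sequence labeling with bounded local features, in the worst case over sequences of all lengths.

**The first result** concerns a single scoring function. Its first $k$ moments determine its maximum to within $O(1/\log\log k)$ per position. This is optimal already for 16 labels and local scores in $\{0,1,2,3\}$. For this class, accuracy $\varepsilon$ therefore takes $\exp(\exp(\Theta(1/\varepsilon)))$ moments, even if they are known exactly. The upper bound applies the interpolation method of Barvinok (2016). The lower bound is our main contribution.

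**The second result** transfers both bounds to learning. In one fixed model with two features, every rule that chooses parameters from $k$ moments and the features of the correct output has regret $\Omega(1/\log\log k)$ on some noise-free pair. A suitable rule attains this rate. If the observations may forbid transitions, no number of moments makes the worst-case regret small.

The lower bounds use general local features, as allowed by Ricci et al. (2008, Section 2.3.1), and sequences whose length grows with $k$. They cover the basic Z-score and SODA algorithms. They do not cover the variants that add Hamming statistics or decoding constraints.

### 1.3 Outline of this Paper

Section 2 defines the learners we study. Section 3 describes what moments reveal about the best score. Section 4 proves the learning bounds and discusses related work, and Section 5 concludes. The longer proofs are in the appendices. Logarithms are natural unless a base is shown, and $I(\cdot)$ is an indicator.

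## 2. Learning to Label Sequences from Moments

We first fix the hypothesis space, and then specify what a learner sees and how it is judged.

### 2.1 Models and Learners

**Definition 1 (Fully connected model)** *A model consists of finite alphabets $\Sigma_x$ and $\Sigma_y$, with $n_h=|\Sigma_y|$, and a local feature map $f:\Sigma_x\times\Sigma_y^2\to\{0,\dots,C\}^d$. For $\mathbf x\in\Sigma_x^m$, every $\mathbf y\in\Sigma_y^m$ is a possible output, with features and score*
$$\phi(\mathbf x,\mathbf y)=\sum_{j=2}^m f(x_j,y_{j-1},y_j),\qquad s_\theta(\mathbf x,\mathbf y)=\theta^T\phi(\mathbf x,\mathbf y).$$
*The prediction $\hat{\mathbf y}$ maximizes $s_\theta(\mathbf x,\cdot)$, with ties broken uniformly at random.*

**Definition 2 (Learner of order $k$)** *The summary of order $k$ of a training pair $(\mathbf x,\bar{\mathbf y})$ consists of $m$, the vector $\phi(\mathbf x,\bar{\mathbf y})$, and all mixed moments of total degree at most $k$ of $\phi(\mathbf x,\mathbf y)$ for uniformly random $\mathbf y$. A learner of order $k$ is any map, possibly randomized, from summaries to vectors $\theta\in\mathbb R^d$.*

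The Z-score and SODA algorithms, with or without regularization, have order 2.

### 2.2 Regret and Hamming Loss

A pair is *realized* by $\theta^*$ if $\|\theta^*\|_1\le1$ and $\bar{\mathbf y}$ maximizes $s_{\theta^*}(\mathbf x,\cdot)$. The learner's *regret* is then
$$\frac1m E\{s_{\theta^*}(\mathbf x,\bar{\mathbf y})-s_{\theta^*}(\mathbf x,\hat{\mathbf y})\}.$$
Let $\delta_H$ denote Hamming distance. A realized pair has *margin $\gamma$ with slack $\eta$* if
$$s_{\theta^*}(\mathbf x,\bar{\mathbf y})-s_{\theta^*}(\mathbf x,\mathbf y)\ge\gamma\,(\delta_H(\mathbf y,\bar{\mathbf y})-\eta m)\quad\text{for all }\mathbf y.\tag{1}$$

We work with one training pair and evaluate the learner on that pair. A distribution concentrated on it gives the same summary at every draw. Our lower bounds therefore also hold for the test loss, with any number of training examples.

## 3. What the Moments Reveal about the Best Score

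Fixing $\mathbf x$ and $\theta$ leaves a sum of local scores.

**Definition 3 (Chain)** *A chain $X$ of length $|X|=m$ is a list of tables $T_2,\dots,T_m:\Sigma_y^2\to\mathbb R$, one for each edge. With $\mathbf y$ uniform, put*
$$S_X(\mathbf y)=\sum_{j=2}^mT_j(y_{j-1},y_j),\qquad V(X)=\max_{\mathbf y}S_X(\mathbf y),\qquad F_X(\beta)=\log E\{e^{\beta S_X}\}.$$
*Two chains are $k$-equivalent if their scores have the same first $k$ moments. A chain is basic if it has 16 labels and all its entries are in $\{0,1,2,3\}$.*

We concatenate chains by joining them with a zero table, so that their scores are independent and their maxima add.

### 3.1 Matching Bounds

The following theorems are proved in Appendices A and B.

**Theorem 4 (Equal moments, different maxima)** *For every sufficiently large $k$, there are $k$-equivalent basic chains $X,X'$ of a common length $m$ such that*
$$V(X)-V(X')\ge\frac{m}{250\log\log k}.$$

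**Theorem 5 (Moments locate the maximum)** *Let $k\ge3$, and let $X,X'$ be $k$-equivalent chains of length $m$, with $n_h$ labels and entries in $[0,1]$. Then*
$$|V(X)-V(X')|\le\frac{9(1+\log n_h)\,m}{\log\log k}.$$
*Moreover, if $\beta\ge1$ and $k\ge\exp(e^{9\beta})$, then $|F_X(\beta)-F_{X'}(\beta)|\le me^{-\beta}$.*

Up to an additive constant, $F_X$ is the log-partition function of a conditional random field. It satisfies
$$\beta V(X)-m\log n_h\le F_X(\beta)\le\beta V(X)\qquad(\beta\ge0).\tag{2}$$
The chains of Theorem 4 therefore have $F_X(\beta)-F_{X'}(\beta)\ge m$ whenever $\beta\ge1000\log\log k$. For basic chains and large $\beta$, estimating $F_X(\beta)/m$ to within $1/4$ thus takes $\exp(\exp(\Theta(\beta)))$ Taylor coefficients at the origin, however they are processed.

### 3.2 The Idea of the Lower Bound

Suppose that the first $k$ moments locate the maximum to within $\varepsilon$ per position. By duality, some linear combination $L$ of the first $k$ cumulants then estimates it.

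The main step shows that $L$ cannot use most of its order. In a suitable coordinate, its coefficients beyond order $(\log k)^{O(1)}$ are negligible. To prove this, we build chains whose partition functions vanish at prescribed points close to the real axis. The boundedness of $L$ on these chains bounds its generating polynomial on a disc of radius greater than one.

Finally, chains of length about $1/\varepsilon$ force $L$ to distinguish one point of an exponentially fine grid from all the others. This requires order $2^{\Omega(1/\varepsilon)}$. Hence $(\log k)^{O(1)}\ge2^{\Omega(1/\varepsilon)}$.

## 4. Limits of Moment-based Approaches to Sequence Labeling

We now turn the bounds on maxima into bounds on learning.

### 4.1 A Lower Bound for All Learners of Order $k$

**Theorem 6 (Lower bound for learning)** *There is a fully connected model with $n_h=16$, $d=2$ and $C=3$ such that, for every sufficiently large $k$ and every learner of order $k$:*

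*(a) on some realized pair, the regret is at least $1/(6000\log\log k)$;*

*(b) for each $\eta\in(0,1)$, on some realized pair with margin $\eta/(6000\log\log k)$ and slack $\eta$, the expected fraction of wrong labels is at least $(1-\eta)/2$.*

**Proof** Let $\Sigma_x$ be the set of all tables $\Sigma_y^2\to\{0,1,2,3\}^2$, and let $f$ evaluate the table. Take $X,X'$ from Theorem 4, of length $m_0$. Put $\varepsilon=1/(250\log\log k)$ and $n=V(X)-V(X')$, an integer with $n\ge\varepsilon m_0$.

Call two of the labels 1 and 2. A *switch* is a block of $\lambda\ge2$ positions. Each of its edges contributes $(1,1)$ if both its labels are 1 or both are 2, and zero otherwise. Its first edge contributes an extra $(1,0)$ in the former case and an extra $(0,1)$ in the latter. Put $\theta^{(1)}=(2,1)/3$ and $\theta^{(2)}=(1,2)/3$. Under $\theta^{(i)}$, the constant labeling $i$ of a switch beats every other labeling by at least $1/3$.

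The input $\mathbf x^{(1)}$ concatenates $X'$ counted in the first feature, $X$ counted in the second, and $n$ switches. The input $\mathbf x^{(2)}$ exchanges the features assigned to $X'$ and $X$, and has the same switches. Both have length $m=2m_0+n\lambda$. Let $\bar{\mathbf y}^{(i)}$ maximize $X$ and $X'$ and label all switches with $i$. This pair is realized by $\theta^{(i)}$. For both values of $i$,
$$\phi(\mathbf x^{(i)},\bar{\mathbf y}^{(i)})=\big(V(X)+n(\lambda-1)\big)(1,1).$$
The blocks are independent under the uniform distribution, and $X,X'$ are $k$-equivalent. Hence the two summaries of order $k$ coincide.

The predicted labels on the switches therefore have the same distribution for both inputs. Any labeling of a switch loses at least $1/3$ in score, and makes at least $\lambda$ mistakes, when summed over the two cases.

For (a), take $\lambda=2$. In one case the regret is at least
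$$\frac{n}{6m}\ge\frac{\varepsilon}{12(1+\varepsilon)}\ge\frac{\varepsilon}{24}.\tag{3}$$
For (b), take $\lambda=\lceil2/(\eta\varepsilon)\rceil$. Then $2m_0\le\eta m$, so (1) holds with $\gamma=1/(3\lambda)\ge\eta\varepsilon/9$, and with every smaller positive $\gamma$. In one case the expected number of mistakes is at least $n\lambda/2\ge(1-\eta)m/2$. ■

### 4.2 A Learner that Attains the Bound

**Theorem 7 (Upper bound for learning)** *For every fully connected model and every $k\ge3$, some deterministic learner of order $k$ has regret at most*
$$R_k=\frac{9dC(1+\log n_h)}{\log\log k}$$
*on every realized pair. If the pair has margin $\gamma$ with slack $\eta$, the fraction of wrong labels is at most $\eta+R_k/\gamma$.*

We make no claim about this learner's running time.

**Proof** Given a summary, let $\mathcal K$ be the closed convex hull of all vectors that realize some pair with that summary. The learner returns the centroid $\theta$ of $\mathcal K$, taken within its affine hull.

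Let $(\mathbf x,\bar{\mathbf y})$ be the actual pair, realized by $\theta^*\in\mathcal K$. Suppose that $\theta'$ realizes another pair with the same summary. The two chains induced by $\theta'$ are $k$-equivalent, and their entries lie in a common interval of length $C$. After shifting and scaling, Theorem 5 gives
$$\max_{\mathbf y}s_{\theta'}(\mathbf x,\mathbf y)-s_{\theta'}(\mathbf x,\bar{\mathbf y})\le mR_k/d.\tag{4}$$
The left side is convex and continuous in $\theta'$, so (4) holds throughout $\mathcal K$.

The Minkowski–Radon inequality (see Bonnesen and Fenchel, 1934) states that a compact convex subset of $\mathbb R^d$ with centroid $\theta$ contains $\theta+(\theta-\theta^*)/d$ whenever it contains $\theta^*$. Apply (4) at this point, and write $g=\phi(\mathbf x,\hat{\mathbf y})-\phi(\mathbf x,\bar{\mathbf y})$. We obtain
$$(1+1/d)\,\theta^Tg-\theta^{*T}g/d\le mR_k/d.$$
Since $\theta^Tg\ge0$, it follows that $-\theta^{*T}g\le mR_k$. The Hamming bound follows from (1). ■

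For example, consider the model of Theorem 6, with slack $1/10$ and small margin $\gamma$. The order needed to guarantee at most 20% wrong labels is $\exp(\exp(\Theta(1/\gamma)))$.

### 4.3 Models that Are Not Fully Connected

Ricci et al. (2008) also consider models in which only some paths are allowed, with moments taken over the allowed outputs. Theorem 7 does not extend to general restrictions of this kind. The following is proved in Appendix C.

**Proposition 8 (Forbidden transitions)** *There is a model with $n_h=5$, $d=2$ and $C=3$, in which each observation specifies the allowed transitions, with this property: for every $k$, every learner of order $k$ has regret at least $1/120$ on some realized pair.*

### 4.4 Related Work

Gärtner and Vembu (2009) also train from two moments of the output space. Li and Eisner (2009) compute second order expectations over hypergraphs, and Zmigrod et al. (2021) compute derivatives of any order for weighted finite-state machines. We know of no earlier bound on the order needed for prediction in this setting.

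Low order moments suffice in some neighboring problems, including approximate inference in generalized linear models (Huggins et al., 2017) and learning Ising models (Jayakumar et al., 2026). Those are moments of the data, whereas ours are taken over uniformly random outputs. Kong and Valiant (2017) show that $k$ moments determine a distribution on $[-1,1]$ to Wasserstein distance $O(1/k)$, and Jin et al. (2023) prove lower bounds for inexact moments. Wasserstein distance does not control a maximum of exponentially small probability.

The closest methods are the interpolation algorithms of Barvinok (2016) and Patel and Regts (2017), which continue a log-partition function through a zero-free region. For general analytic functions, continuation along a strip deteriorates exponentially with its aspect ratio (Trefethen, 2020). Wild and Alhambra (2023) conjecture that the resulting cost is unavoidable for continuation methods in quantum dynamics, a setting we do not address. A lower bound for general analytic functions leaves open whether the structure of a partition function can be exploited. Theorem 4 shows that, for classical chains, no use of that structure avoids the doubly exponential order.

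Our proof borrows several ideas. Duality between moment matching and approximation is standard in minimax theory (Lepski et al., 1999). The grid argument is due to Ehlich and Zeller (1964) and Rivlin and Cheney (1966), and we use it as Nisan and Szegedy (1994) did for the OR function. Zeros at imaginary magnetic fields go back to Lee and Yang (1952). Gadgets implementing complex parameters appear in hardness proofs such as that of Bezáková et al. (2020). Choosing a central point to control regret has a precedent in Gollapudi et al. (2021).

## 5. Conclusions

For fully connected sequence labeling, adding moments drives the regret to zero uniformly in the sequence length. In the worst case it does so at the rate $1/\log\log k$, and no choice of objective function improves this rate. With forbidden transitions the regret need not tend to zero at all.

Our argument proves the existence of hard sequences without giving a useful bound on their length. It also leaves open whether the same rate holds for two labels, for plain transition and emission counts, or when the moments include the Hamming distance to the correct output.

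## Appendix A. Proof of Theorem 4

For a chain with nonnegative integer entries, let $G_X(u)=E\{u^{S_X}\}$. This is a polynomial of degree $V(X)$, and it is multiplicative under concatenation. We expand it at $u=1$ in the coordinate
$$z=\frac{u-1}{u+3},\qquad u=\frac{1+3z}{1-z}.$$
The series $\log G_X$ has rational coefficients and no constant term. Two chains are $k$-equivalent exactly when these series agree through $z^k$.

A *functional of order $k$* is a linear map $L(\sum_n a_nz^n)=\sum_{n=1}^kL_na_n$ with real $L_n$. We allow complex $a_n$, and put $L_n=0$ for $n>k$.

### A.1 Two Standard Tools

**Lemma 9 (Duality)** *Let $\mathcal F$ be a finite family of such chains and let $\varepsilon>0$. Either some functional $L$ of order $k$ satisfies*
$$|L(\log G_X)-V(X)|\le\varepsilon|X|\quad\text{for all }X\in\mathcal F,\tag{5}$$
*or there are two $k$-equivalent chains of a common length $m$ whose maxima differ by more than $\varepsilon m$. These are concatenations of members of $\mathcal F$, padded with zero tables.*

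**Proof** The vectors $(L(\log G_X))_{X\in\mathcal F}$ form a subspace. If (5) is infeasible, the vector $(V(X))_X$ has distance more than $\varepsilon$ from this subspace in the norm $\max_X|v_X|/|X|$. By norm duality, there are reals $c_X$ with
$$\sum_Xc_X\log G_X\equiv0\pmod{z^{k+1}},\qquad\sum_Xc_XV(X)>\varepsilon\sum_X|c_X||X|.$$
The equations are rational and the inequality is strict, so we can take the $c_X$ rational, and then integral. Form one concatenation from the positive coefficients and one from the negative coefficients, with multiplicities $|c_X|$. Pad both to length $\sum_X|c_X||X|$. ■

**Lemma 10 (Polynomials on a grid)** *Let $p$ be a real polynomial of degree at most $K$, where $K\ge1$.*

*(a) Suppose that $|p|\le M$ on a subset of a closed interval of length one, and that every point of the interval is within $1/(4K^2)$ of this subset. Then $|p|\le2M$ and $|p'|\le4K^2M$ on the interval.*

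*(b) If $|p(j)-I(j=0)|\le1/3$ for $j=0,\dots,J$, then $J\le16K^2$.*

**Proof** On an interval of length one, Markov's inequality for polynomials says $\max|p'|\le2K^2\max|p|$. Thus $\max|p|\le M+\frac12\max|p|$, which proves (a). If $J>16K^2$, apply (a) to $p(Jx)$ on $[0,1]$ with $M=4/3$. This gives $|p(0)-p(1)|\le16K^2/(3J)<1/3$, a contradiction. ■

For the rest of this appendix, $k$ is sufficiently large, $\varepsilon=1/(250\log\log k)$, and $\mathcal F$ is the family of all basic chains of length at most $2k$. By Lemma 9, it suffices to assume (5) and reach a contradiction. Assumption (5) implies
$$|L(\log G_X)|\le4|X|\qquad(X\in\mathcal F).\tag{6}$$
All implied constants below are absolute. Set
$$b=\lceil2\log_2k\rceil+5,\qquad\rho=b^{-4},\qquad N=60b^4,$$
and define the polynomial
$$Q(w)=\sum_{n=1}^kL_nw^{n-1}=L\Big(\frac z{1-wz}\Big).$$
We write the 16 labels as $(\sigma,c,\tau)$, with $\sigma,\tau\in\{\pm1\}$ and $c\in\{\mathsf A,\mathsf B,\mathsf F,\mathsf F'\}$. We call $\sigma$ the *spin* and $(c,\tau)$ the *register*.

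### A.2 A First Bound on $Q$

**Lemma 11** *For all complex $w$, $|Q(w)|\le8k^2\max(1,|1+w|/2)^k$. In particular, $|L_n|\le8k^2$ for all $n$.*

**Proof** Put $v=(u-1)/(u+1)$, so that $z=v/(2-v)$. Take a chain with $n\le k$ edges, each scoring 1 if its two spins agree. In these scores, replace the first spin by the constant $+1$ and the last by $-1$. Since $u^{I(\sigma=\sigma')}=\frac{u+1}2(1+v\sigma\sigma')$, expanding the product gives
$$G=\Big(\frac{u+1}2\Big)^n(1-v^n).$$
The first factor is the generating function of the chain whose edges score $I(\sigma_j=1)$. Hence (6) gives $|L(\log(1-v^n))|\le8(n+1)\le16n$.

With $\mu$ the Möbius function, $v^n=-\sum_{j\ge1}\frac{\mu(j)}j\log(1-v^{nj})$. The functional $L$ annihilates the terms with $nj>k$, so $|L(v^n)|\le16k$. The first claim now follows from
$$\frac z{1-wz}=\frac12\sum_{n\ge1}v^n\Big(\frac{1+w}2\Big)^{n-1}.$$
The second follows from Cauchy's estimate on the unit circle. ■

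### A.3 Probes

A *probe* is a chain with $n\ge4$ edges that applies a finely adjustable field to one spin. It is specified by digits $e_i^{\mathsf A},e_i^{\mathsf B}\in\{\pm1\}$ for $1\le i\le n-2$. Define two-element sets of registers by
$$D_i(c,\tau)=\begin{cases}\{(c,\tau),(\mathsf F,e_i^c\tau)\}&c\in\{\mathsf A,\mathsf B\},\\ \{(\mathsf F,\tau),(\mathsf F',\tau)\}&c\in\{\mathsf F,\mathsf F'\}.\end{cases}$$
An edge with left label $(\sigma,c,\tau)$ scores 1 if its right register lies in the set below, and 0 otherwise.

| Edge | Rewarded registers |
|---|---|
| $1$ | $(\mathsf A,+1)$ and $(\mathsf A,-1)$ |
| $2$ | $D_1(\mathsf A,\sigma)$ if $c=\mathsf A$, and $D_1(\mathsf B,\sigma)$ otherwise |
| $i+1$, for $2\le i\le n-2$ | $D_i(c,\tau)$ |
| $n$ | the four registers with sign $+1$ if $\tau=+1$, and none if $\tau=-1$ |

The probe reads only the spin at the left end of edge 2. For $c\in\{\mathsf A,\mathsf B\}$, put
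$$a_c=2^{-(n-2)}+\sum_{i=1}^{n-2}e_i^c2^{-i}.$$
These two parameters range independently over the grid
$$\{1-j2^{3-n}:\ 0\le j<2^{n-2}\}.\tag{7}$$

**Lemma 12** *Fix all spins and the leftmost register of a probe, and let $\sigma$ be the spin it reads. The average of $u^{\mathrm{score}}$ over the other registers is*
$$\Big(\frac{u+3}4\Big)^n(1+\sigma h(z)),\qquad h(z)=z^{n-1}\Big(a_{\mathsf A}+\tfrac34(a_{\mathsf B}-a_{\mathsf A})(1-z)\Big).\tag{8}$$

**Proof** It suffices to check this for real $u>1$, where $0<z<1$. On each of the first $n-1$ edges, the weights of the eight possible right registers sum to $2u+6$. After division by this sum, they describe a random step. With probability $z$, the step chooses uniformly between the two rewarded registers. With probability $1-z$, it *resets* to a uniform register.

After edge 1, we have $c=\mathsf A$ with probability $1-\frac34(1-z)$. A reset on any of edges $2,\dots,n-1$ makes the sign uniform and independent of $c$, and later steps preserve this.

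With probability $z^{n-2}$ there is no such reset. The walk then starts from $(c,\sigma)$ with $c\in\{\mathsf A,\mathsf B\}$. It leaves $c$ at step $i$ with probability $2^{-i}$, multiplying its sign by $e_i^c$, and it never leaves with probability $2^{-(n-2)}$. Its mean final sign is thus $\sigma a_c$. Altogether, the sign $\tau$ before the last edge has mean $\sigma h(z)/z$.

The weights on the last edge sum to $4u+4$ if $\tau=1$, and to 8 if $\tau=-1$. In both cases this is $(2u+6)(1+z\tau)$. Take the expectation and divide by $8^n$. ■

### A.4 Placing and Isolating a Zero

**Lemma 13** *If $w=1+\rho\xi$ with $|\mathrm{Re}\,\xi|\le b$ and $|\mathrm{Im}\,\xi|=1$, then $|Q(w)|\le\exp(O(b^5))$.*

**Proof** *Step 1: a family of chains.* Place $N$ probes with $b$ edges end to end, followed by one probe with $n$ edges, where $b\le n\le k+1$. Consecutive probes share an endpoint. Add 2 to the score of every edge whose spins agree. This is a basic chain of length $m=Nb+n+1\le2k$.

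Average over the registers from right to left, using Lemma 12. This gives
$$G=\Big(\frac{u+3}4\cdot\frac{u^2+1}2\Big)^{m-1}\Phi,\qquad\Phi=E\Big\{\prod_{j=1}^{N+1}(1+\sigma_jh_j)\Big\}.$$
Here $\sigma_j$ is the spin read by probe $j$, and $h_j$ is its polynomial (8). In this expectation the $\sigma_j$ form a symmetric Markov chain, with uniform start and one-step correlation
$$\kappa=\Big(\frac{u^2-1}{u^2+1}\Big)^b=\Big(\frac{g_-}{g_+}\Big)^b,\qquad g_-=\frac{z+z^2}2,\quad g_+=\frac{1+2z+5z^2}8.$$
The prefactor of $\Phi$ is the generating function of a basic chain of length $m$, in which each edge scores $I(c=\mathsf A)+2I(\sigma=1)$ on its right label. Thus (6) gives $|L(\log\Phi)|\le16k$.

Each $h_j$ is linear in its parameters and vanishes at $z=0$. Hence $L(\log\Phi)$ is a real polynomial of degree at most $k$ in each of the $2N+2$ parameters. Their grids have spacing at most $2^{3-b}\le1/(4k^2)$. Applying Lemma 10(a) to one parameter at a time gives
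$$|L(\log\Phi)|\le4^{N+1}\cdot16k\tag{9}$$
for all *real* parameter values in $[-\frac12,\frac12]$.

Put $Z_j=E\{\prod_{i\le j}(1+\sigma_ih_i)\}$ and $P_j=E\{\sigma_{j+1}\prod_{i\le j}(1+\sigma_ih_i)\}$. Then $Z_0=1$, $P_0=0$, and
$$Z_j=Z_{j-1}+h_jP_{j-1},\qquad P_j=\kappa\,(P_{j-1}+h_jZ_{j-1}).\tag{10}$$
Set both parameters of the last probe to $a$, so that $\Phi=Z_N+az^{n-1}P_N$. Differentiate $L(\log\Phi)$ at $a=0$. By (9) and Lemma 10(a),
$$|L(z^iP_N/Z_N)|\le4^{N+4}k^3\qquad\text{for all integers }i\ge b.\tag{11}$$
For $i\le k$ this uses $n=i+1$. For $i>k$ the left side is zero, since $Z_N(0)=1$. The bound holds for all parameters of the first $N$ probes in $[-\frac12,\frac12]$.

*Step 2: placing a zero at $\zeta=1/w$.* For large $k$,
$$|1-\zeta|\le2b\rho,\qquad|\mathrm{Im}\,\zeta|\ge\rho/2,$$
and each of $|\zeta|$, $|\zeta|^{b-1}$, $|\zeta|^b$ and $|g_+(\zeta)|$ lies in $[\frac12,2]$. Also
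$$1-\frac{g_-}{g_+}=\frac{(1-z)^2}{1+2z+5z^2}.$$
Therefore $\kappa_0=\kappa(\zeta)$ satisfies $|1-\kappa_0|=O(b^3\rho^2)=O(b^{-5})$, which is at most $1/N$.

Every complex number $H$ with $|H|\le3/N=\rho/20$ is an attainable value of $h_j(\zeta)$ for $j\le N$. Indeed, write $H/\zeta^{b-1}=\alpha+\alpha'(1-\zeta)$ with $\alpha,\alpha'$ real. Taking imaginary parts gives $|\alpha'|\le1/5$, and then $|\alpha|\le\rho/10+2b\rho/5\le1/5$. The parameters $a_{\mathsf A}=\alpha$ and $a_{\mathsf B}=\alpha+4\alpha'/3$ lie in $[-\frac12,\frac12]$.

Put $\omega=\pi/(2N)$, and choose the parameters so that
$$h_j(\zeta)=\mathrm i\,\frac{\sin\omega+(1-\kappa_0)\cos(j\omega)\sin((j-1)\omega)}{\cos\omega-(1-\kappa_0)\sin(j\omega)\sin((j-1)\omega)}\qquad(1\le j\le N).$$
This is possible because the modulus of the right side is at most $(\omega+1/N)/(\cos\omega-1/N)\le3/N$. Substitution in (10) shows by induction that
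$$(Z_j(\zeta),P_j(\zeta))\quad\text{is a multiple of}\quad(\cos j\omega,\ \mathrm i\kappa_0\sin j\omega).$$
In each step, $\max(|Z_j(\zeta)|,|P_j(\zeta)|)$ is multiplied by at least $(1-3/N)(1-1/N)\ge1/2$. Hence
$$Z_N(\zeta)=0,\qquad|P_N(\zeta)|\ge2^{-N}.\tag{12}$$

*Step 3: isolating this zero.* Let $\|p\|$ be the sum of the absolute values of the coefficients of a polynomial $p$. We have $\|g_\pm\|=1$, and our chosen $h_j$ have norm at most 1. By (10), both $\hat Z=g_+^{Nb}Z_N$ and $\hat P=g_+^{Nb}P_N$ are polynomials of degree at most $3Nb$ and norm at most $2^N$.

Since $|\zeta|\le2$, every polynomial $p$ satisfies
$$\Big\|\frac{p(z)-p(\zeta)}{z-\zeta}\Big\|\le2^{\deg p}\|p\|.$$
Now apply $L$ to the identity of power series
$$\frac{\zeta^b\hat P(\zeta)}{z-\zeta}=z^b\,\frac{\hat Z(z)}{z-\zeta}\,\frac{P_N(z)}{Z_N(z)}-\frac{z^b\hat P(z)-\zeta^b\hat P(\zeta)}{z-\zeta}.$$
By (12), $\hat Z/(z-\zeta)$ is a polynomial of norm $\exp(O(Nb))$. So (11) bounds the value of $L$ on the first term on the right by $\exp(O(Nb))$. The second term is a polynomial of norm $\exp(O(Nb))$, and Lemma 11 gives a bound of the same form.

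On the left, $L(1/(z-\zeta))=-w^2Q(w)$, while $|\zeta^b\hat P(\zeta)|\ge2^{-1-N-Nb}$. Thus $|Q(w)|\le\exp(O(Nb))=\exp(O(b^5))$. ■

### A.5 The Effective Order Is Polylogarithmic

**Lemma 14** *With $K=b^{14}$, we have $\sum_{n>K}|L_n|\le1/6$.*

**Proof** Consider $Q(1+\rho\xi)\exp(-\cosh\xi)$ on the rectangle $|\mathrm{Re}\,\xi|\le b$, $|\mathrm{Im}\,\xi|\le1$. Throughout this rectangle, $\mathrm{Re}\cosh\xi\ge\frac12\cosh(\mathrm{Re}\,\xi)>0$. On the horizontal sides, Lemma 13 bounds the modulus of the function by $\exp(O(b^5))$. On the vertical sides, Lemma 11 bounds it by $8k^22^k\exp(-e^b/4)$, which is at most 1 because $e^b\ge32k^2$. The maximum principle gives
$$|Q(w)|\le\exp(O(b^5))\qquad\text{for }|w-1|\le\rho.$$

On the circle $|w|^2=1+\rho^2/2$, we have $|w-1|^2+|w+1|^2=4+\rho^2$. Every point of the circle therefore satisfies $|w-1|\le\rho$ or $|w+1|\le2$. By the preceding bound and Lemma 11, $|Q|\le\exp(O(b^5))$ on the whole circle. Cauchy's estimate now yields
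$$|L_n|\le\exp\Big(O(b^5)-\frac n{8b^8}\Big).$$
The sum over $n>b^{14}$ is at most $\exp(O(b^5)-b^6/8)$, which tends to zero. ■

### A.6 The Contradiction

Let $n=\lfloor28\log_2b\rfloor+8$, so that $2^{n-3}>16K^2$. Since $168/\log2<250$, we have $\varepsilon(n+1)\le1/6$ for large $k$.

Let $X_a$ be a single probe with $n$ edges and $a_{\mathsf A}=a_{\mathsf B}=a$, which reads the constant $-1$ in place of a spin. It belongs to $\mathcal F$. By Lemma 12,
$$G_{X_a}=\Big(\frac{u+3}4\Big)^n(1-az^{n-1})=\frac{u+3}{4^n}\Big((u+3)^{n-1}-a(u-1)^{n-1}\Big).$$
Its degree in $u$ is $V(X_a)=n-I(a=1)$. By (5), the quantity
$$n-L(\log G_{X_a})=n-nL\Big(\log\frac{u+3}4\Big)+\sum_{i\ge1}\frac{a^i}iL_{i(n-1)}$$
is within $1/6$ of $I(a=1)$ on the grid (7). By Lemma 14, deleting the terms with $i>K$ changes it by at most $1/6$.

Substituting $a=1-j2^{3-n}$ gives a polynomial in $j$ of degree at most $K$. It is within $1/3$ of $I(j=0)$ for all integers $0\le j\le2^{n-3}$. This contradicts Lemma 10(b), and Theorem 4 follows. ■

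## Appendix B. Proof of Theorem 5

We find a zero-free rectangle and then continue the log-partition function along it.

**Lemma 15** *Let $X$ have length $m$ and entries in $[0,1]$, and let $B>0$. Then $F_X$ extends analytically to the rectangle $|\mathrm{Re}\,t|\le B$, $|\mathrm{Im}\,t|\le e^{-2B}/32$, where $|F_X(t)|\le(B+1)m$.*

**Proof** Write $t=t_1+\mathrm it_2$ and $p=e^{-B}$. The distribution proportional to $e^{t_1S_X}$ is a Markov chain. For suitable positive vectors $r_j$, its transitions satisfy
$$P_j(y,y')=\frac{e^{t_1T_j(y,y')}r_j(y')}{\sum_{y''}e^{t_1T_j(y,y'')}r_j(y'')}\ge p\,\frac{r_j(y')}{\sum_{y''}r_j(y'')}.$$
Hence $\operatorname{diam}(P_jg)\le(1-p)\operatorname{diam}g$ for every complex function $g$ on the labels, where diam denotes the diameter of the range.

Fix a label $y_0$ and set $g_m=1$. For $j=m,\dots,2$, define
$$\tilde g_{j-1}(y)=\sum_{y'}P_j(y,y')e^{\mathrm it_2T_j(y,y')}g_j(y'),\qquad\lambda_j=\tilde g_{j-1}(y_0),\qquad g_{j-1}=\tilde g_{j-1}/\lambda_j.$$
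Suppose that $g_j(y_0)=1$ and $\operatorname{diam}g_j\le p/4$. Then $|\tilde g_{j-1}-P_jg_j|\le\frac54|t_2|\le5p^2/128$. It follows that
$$|\lambda_j-1|\le\frac p2,\qquad\operatorname{diam}\tilde g_{j-1}\le(1-p)\frac p4+\frac{5p^2}{64}\le\frac p4\Big(1-\frac p2\Big).$$
So $g_{j-1}$ is well defined and satisfies the same two conditions.

Let $\lambda_1$ be the mean of $g_1(y_1)$ under the Markov chain. Then $E\{e^{tS_X}\}=e^{F_X(t_1)}\prod_{j=1}^m\lambda_j$, with every $|\lambda_j-1|\le1/2$. This is nonzero. By continuity in $t_2$, its analytic logarithm is $F_X(t_1)$ plus the sum of the principal logarithms of the $\lambda_j$. Its modulus is therefore at most $Bm+m\log2$. ■

Now let $\beta\ge1$ and $k\ge\exp(e^{9\beta})$. Put $B=2\beta$, $\delta=e^{-4\beta}/32$ and $A=\pi\beta/(4\delta)$. The map
$$\psi(\xi)=\frac{4\delta}\pi\operatorname{artanh}(\xi\tanh2A)$$
sends the unit disc into the rectangle of Lemma 15. It fixes 0, and sends
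$$\xi_0=\frac{\tanh A}{\tanh2A}=1-\frac1{2\cosh^2A}$$
to $\beta$. By $k$-equivalence, $(F_X-F_{X'})\circ\psi$ has a zero of order at least $k+1$ at the origin. The Schwarz lemma gives
$$|F_X(\beta)-F_{X'}(\beta)|\le2(2\beta+1)m\,\xi_0^{k+1}\le2(2\beta+1)m\exp\big(-\tfrac12ke^{-2A}\big).$$
Since $2A=16\pi\beta e^{4\beta}\le e^{8\beta}$, we have $ke^{-2A}\ge\exp(e^{8\beta})$. The right side is therefore at most $me^{-\beta}$.

By (2), it follows that $|V(X)-V(X')|\le m(1+\log n_h)/\beta$. Take $\beta=\frac19\log\log k$. If this number is below 1, the required inequality already follows from $|V(X)-V(X')|\le m$. ■

## Appendix C. Proof of Proposition 8

Lemma 9 holds with the same proof when $G_X$ and $V(X)$ are defined over the allowed outputs. The edges used for joining and padding allow all transitions.

Use the five labels $\mathsf A$ and $(e,c)$, with $e,c\in\{0,1\}$. Given digits $e_1,\dots,e_r\in\{0,1\}$, build a chain of length $2r+1$ as follows.

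- The first edge forces the first label to be $\mathsf A$.
- Each edge $i\le r$ scores zero. It allows $\mathsf A$ to be followed by $\mathsf A$ or $(e_i,0)$. For $i\ge2$, it also allows $(e,c)$ to be followed by $(e,0)$ or $(e,1)$.
- Each of the last $r$ edges forces the label to repeat, and scores 1 if that label has the form $(1,c)$.

There are $2^r$ allowed outputs. Exactly $a=\sum_ie_i2^{r-i}$ of them score $r$, and the rest score zero. Thus
$$G=1+a2^{-r}(u^r-1),\qquad V=r\,I(a>0),\qquad 0\le a<2^r.$$

Suppose that (5) holds for this family with $\varepsilon=1/9$. Since $u^r-1$ vanishes at $z=0$, the quantity $1-L(\log G)/r$ is a polynomial in $a$ of degree at most $k$. It is within $(2r+1)/(9r)\le1/3$ of $I(a=0)$. Lemma 10(b) rules this out once $2^r-1>16k^2$.

Lemma 9 therefore gives $k$-equivalent chains whose maxima differ by more than $1/9$ per position. Use them in the proof of Theorem 6(a), with each observation specifying a feature table and a set of allowed transitions. By (3), the regret is at least $\varepsilon/(12(1+\varepsilon))=1/120$. ■

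## References

A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

I. Bezáková, A. Galanis, L. A. Goldberg, and D. Štefankovič. Inapproximability of the independent set polynomial in the complex plane. *SIAM Journal on Computing*, 49(5), 2020.

T. Bonnesen and W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.

M. Collins. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *Proceedings of EMNLP*, 2002.

H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86:41–44, 1964.

T. Gärtner and S. Vembu. On structured output training: Hard cases and an efficient alternative. *Machine Learning*, 76:227–242, 2009.

S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In *Advances in Neural Information Processing Systems*, 2021.

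J. H. Huggins, R. P. Adams, and T. Broderick. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *Advances in Neural Information Processing Systems*, 2017.

A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov, and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

Y. Jin, C. Musco, A. Sidford, and A. V. Singh. Moments, random walks, and limits for spectrum approximation. In *Proceedings of COLT*, 2023.

W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45(5):2218–2247, 2017.

J. Lafferty, A. McCallum, and F. Pereira. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In *Proceedings of ICML*, 2001.

T. D. Lee and C. N. Yang. Statistical theory of equations of state and phase transitions II. *Physical Review*, 87:410–419, 1952.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

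Z. Li and J. Eisner. First- and second-order expectation semirings with applications to minimum-risk training on translation forests. In *Proceedings of EMNLP*, 2009.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 46(6):1893–1919, 2017.

E. Ricci, T. De Bie, and N. Cristianini. Magic moments for structured output prediction. *Journal of Machine Learning Research*, 9:2803–2846, 2008.

T. J. Rivlin and E. W. Cheney. A comparison of uniform approximations on an interval and a finite subset thereof. *SIAM Journal on Numerical Analysis*, 3(2):311–320, 1966.

B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. In *Advances in Neural Information Processing Systems*, 2003.

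L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60:901–915, 2020.

D. S. Wild and Á. M. Alhambra. Classical simulation of short-time quantum dynamics. *PRX Quantum*, 4:020340, 2023.

R. Zmigrod, T. Vieira, and R. Cotterell. Higher-order derivatives of weighted finite-state machines. In *Proceedings of ACL-IJCNLP*, 2021.
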